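\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ud}{\,\mathrm d}

\title{A Convex Loss for the Backward Deep BSDE Method\\ with Applications to Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
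The backward deep BSDE method runs a backward stochastic differential equation (BSDE) from maturity to time zero along each simulated path, and trains a martingale to make the initial value deterministic. Its variance loss need not be convex. We show that the same recursion carries an explicit convex loss. The result covers time-discretized systems of BSDEs with up to two reflecting barriers, when the driver does not depend on $Z$ and is a difference of Lipschitz convex functions of $Y$. It needs no comparison principle and no smallness condition. The exact solution minimizes the loss, and the error in the price is at most the excess of the loss over its minimum. For zero driver this extends the duality of Rogers and of Haugh and Kogan to zero-sum stopping games, with no strategy of either player as input. For bounded Lipschitz forward coefficients, Lipschitz data and separated barriers, we prove that stochastic gradient descent on the output layer recovers the value and the hedge up to approximation and discretization errors, uniformly in the exercise dates. Two scalar converse results show that uniformly Lipschitz convex losses with this error bound require the difference-of-convex condition and exclude nonlinear dependence on $Z$.
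\end{abstract}

\section{Introduction}

The price of a Bermudan option is the minimum over martingales of an expected pathwise maximum \cite{DK,HK,Rogers}. This is a convex problem whose objective can be simulated in any dimension, and a family of pricing algorithms rests on that fact \cite{AKL,DFM}. If the issuer may also terminate the contract, as in a game option \cite{Kifer}, the maximum becomes a max-min. It is no longer convex in the martingale, and its mean is no longer a bound on the price. The same happens for BSDEs with nonconvex drivers.

The backward deep BSDE method of Wang \emph{et al.} \cite{Wang}, a variant of \cite{HJE}, can still be run on these problems. It computes a pathwise initial value $Y_0$ and minimizes its variance. Gao, Gao, Hu and Zhu \cite{GGHZ} proved that this variance controls the error when there is no early exercise and the Lipschitz constants are small. Their main obstacle was that the simulated process $Y$ anticipates the future. Estimates of this kind do not say whether training can make the loss small. For games it can get stuck, even with one time step (Section~\ref{sec:examples}).

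In this paper we show that the anticipating recursion can be used to remove the nonconvexity. In its simplest form, our loss is
\[
\E\Big[\,|Y_0-y|+\sum_i w_i\big(|\text{reflection at step }i|+h\,\Phi(Y_{i+1})\big)\Big].
\]
Here $y$ is a trainable price, $h$ is the step size, $\Phi$ is a convex function that dominates the curvature of the driver, and the weights $w_i$ are explicit and bounded uniformly in $h$. The first term measures the dispersion of $Y_0$, as the variance does. Adding the sum makes the loss convex and keeps the exact solution as a minimizer. We assume that the driver does not depend on $Z$ and is a difference of Lipschitz convex functions of $Y$, and we measure errors against the standard time discretization. The results are as follows.
\begin{enumerate}
\item The loss is convex on every path, and the error in $y$ is at most the excess of the loss over its minimum (Theorem~\ref{thm:main}). This holds for systems, for any horizon and exercise dates, and for all integrable martingales. A variant of the loss controls the whole value process.
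\item For zero driver we obtain a convex martingale dual for zero-sum stopping games (Corollary~\ref{cor:game}). It also holds in continuous time when the barriers are continuous and separated and the game has a square-integrable solution (Theorem~\ref{thm:cont}).
\item For bounded Lipschitz forward coefficients, Lipschitz data, separated barriers and bounded networks, the excess loss of the variant controls the error in $Z$ (Theorem~\ref{thm:Z}). The excess is in turn bounded by the approximation error (Theorem~\ref{thm:upper}). Stochastic gradient descent on the output layer converges globally, with constants independent of the grid, the exercise dates and the width (Theorem~\ref{thm:sgd}).
\item For scalar drivers $f(y)$ and $f(z)$, the restrictions are forced by the conclusion. A convex Lipschitz loss with our error bound requires $f(y)$ to be a difference of convex functions. If $f(z)$ is not affine, the expected Lipschitz constant of any loss with that bound is at least $e^{c\sqrt n}$ on $n$ steps (Theorem~\ref{thm:converse}).
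\end{enumerate}
The minimum of the loss is unknown in general, so the excess cannot be read off during training. For games with zero driver, Proposition~\ref{prop:cert} supplies a computable error bound and nearly optimal strategies.

Section~\ref{sec:method} defines the scheme and the loss, and Section~\ref{sec:analysis} analyzes them. Game options are treated in Section~\ref{sec:games}. Examples and concluding remarks follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\medskip
\noindent{\bf Related work}: Hu and Zou \cite{HZ} remove the smallness condition of \cite{GGHZ} and treat one barrier by regularization, with constants that grow as the regularization vanishes. Huang and Oosterlee \cite{HO} give an a posteriori estimate for a forward method with early exercise, and Agram \emph{et al.} \cite{Agram} solve stopping games with one neural regression per time step. These error analyses take the outcome of the optimization as given. For one player, variance minimization goes back to Schoenmakers, Zhang and Huang \cite{SZH}, and Alfonsi, Kebaier and Lelong \cite{AKL} replace it by a sequence of strictly convex problems.

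For games, K\"uhn, Kyprianou and van Schaik \cite{KKS} show that the pathwise max-min is exact at the right martingale. The bounds of Beveridge and Joshi \cite{BJ} start from a strategy for one player. The pathwise bounds of \cite{BGS,BSZ} cover nonconvex recursions, and \cite{BGS} does not need a comparison principle, but they take an approximate solution or controls as further input. Convex variational principles for BSDEs with monotone operators appear in \cite{RR}, where the drift is an additional unknown. To our knowledge, a convex minimization over the martingale and the price alone has not been given for stopping games or for nonconvex drivers.

Several ingredients are classical. Stopping games are linked to coupled stopping problems and to bounded-variation control \cite{Bismut,KW}, and our zero-driver result can be read as an information relaxation \cite{BSS} of that control problem. The minimal variation property of two-sided reflection is studied in \cite{LG}. The function $\Phi$ is a control function in the sense of \cite{VZ}, and the stability of differences of convex functions under composition is due to Hartman \cite{Hartman}.

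\section{The Backward Deep BSDE Method with a Convex Loss}\label{sec:method}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$. We consider
\[
\ud X_t=b(t,X_t)\ud t+\sigma(t,X_t)\ud W_t,\qquad
\ud Y_t=-f(t,X_t,Y_t)\ud t+Z_t\ud W_t,
\]
with $X_0=x_0\in\R^{d_1}$ and $Y_T=g(X_T)\in\R^{d_2}$. At the dates in a set $\cT^-$, each component of $Y$ is reflected so as to stay above $g^-(X)$. At the dates in $\cT^+$, it is reflected so as to stay below $g^+(X)$. Either set may be empty.

Let $t_i=ih$ with $h=T/n$, and write $\E_i=\E[\,\cdot\mid\cF_{t_i}]$ and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. We suppose that $\cT^-\cup\cT^+$ consists of $N$ of the points $t_0,\dots,t_{n-1}$. From now on $X_i$ denotes the Euler scheme, $\xi=g(X_n)$ and $f_i(y)=f(t_i,X_i,y)$. Put $L_i=g^-(X_i)$ if $t_i\in\cT^-$ and $L_i=-\infty$ otherwise. Likewise put $H_i=g^+(X_i)$ if $t_i\in\cT^+$ and $H_i=+\infty$ otherwise. Let $\Pi_i(c)=(c\vee L_i)\wedge H_i$, componentwise.

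Our target is the standard time discretization (see \cite{Chass} for the convergence of such schemes):
\begin{equation}\label{eq:V}
V_n=\xi,\qquad \tilde V_i=\E_i\big[V_{i+1}+hf_i(V_{i+1})\big],\qquad V_i=\Pi_i(\tilde V_i).
\end{equation}
All martingales start at zero, and $\Delta M_i=M_{i+1}-M_i$. The martingale and the hedge associated with \eqref{eq:V} are
\[
\Delta M^*_i=V_{i+1}+hf_i(V_{i+1})-\tilde V_i,\qquad Z_i^*=h^{-1}\E_i[\Delta M_i^*\Delta W_i^\top].
\]
The backward method replaces the conditional expectation by the subtraction of a trial martingale $M$:
\begin{equation}\label{eq:Y}
Y_n=\xi,\qquad \tilde Y_i=Y_{i+1}+hf_i(Y_{i+1})-\Delta M_i,\qquad Y_i=\Pi_i(\tilde Y_i).
\end{equation}
In practice $M=M^Z$, where $\Delta M^Z_i=Z_i\Delta W_i$ and $Z_i$ is a network evaluated at $X_i$. The process $Y$ is in general not adapted. For $M=M^*$ we have $(Y,\tilde Y)=(V,\tilde V)$.

We keep \eqref{eq:Y} and change the loss. On $\R^{d_2}$, $|\cdot|$ is the $\ell^1$ norm and $|\cdot|_\infty$ is the maximum norm. Euclidean and Frobenius norms are written $\|\cdot\|$. Sums over $i$ run from $0$ to $n-1$ unless stated otherwise. Let $K$ and $\Phi_i$ be as in Assumption~\ref{as:dc} below. Fix $\kappa\in\{0,1\}$ and set
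\[
\mu_0=1,\quad \mu_i=\kappa h\ \ (0<i<n),\quad\mu_n=0,\qquad w_0=1,\quad w_{i+1}=(1+2Kh)w_i+\mu_{i+1}.
\]
Then $1\le w_i\le w_n\le(1+\kappa T)e^{2KT}$. For an adapted process $v$, define
\begin{equation}\label{eq:loss}
\Psi=\sum_iw_i\big(|Y_i-\tilde Y_i|+h\Phi_i(Y_{i+1})\big),\qquad
\ell(v,M)=\sum_i\mu_i|Y_i-v_i|+\Psi .
\end{equation}
The loss and the excess loss are
\[
\cL(v,M)=\E\,\ell(v,M),\qquad \cE(v,M)=\cL(v,M)-\cL(V,M^*).
\]

\begin{rem}
For $\kappa=0$ the only unknowns are $M$ and the price $y=v_0$. For $\kappa=1$, $v_i$ is a second network that learns the value process. In both cases $\ell$ is accumulated during one backward pass, without nested simulation.
\end{rem}

\section{Convergence Analysis}\label{sec:analysis}

We first prove convexity and bound the error by the excess loss. We then bound the excess loss from above and analyze training. The section ends with the converse results.

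\begin{assum}\label{as:dc}
The barriers $L_i\le H_i$ are $\cF_{t_i}$-measurable. The random functions $f_i:\R^{d_2}\to\R^{d_2}$ and $\Phi_i:\R^{d_2}\to\R$ are $\cF_{t_{i+1}}$-measurable and $K$-Lipschitz for $|\cdot|$, and
\begin{equation}\label{eq:dc}
\Phi_i+p\cdot f_i\ \text{ is convex whenever }|p|_\infty\le1 .
\end{equation}
The variables $\xi$, $\Pi_i(0)$, $f_i(0)$ and $\Phi_i(0)$ are integrable.
\end{assum}

\begin{assum}\label{as:markov}
We have $h\le1$, and there are constants $K',B,\delta>0$ such that:
\begin{enumerate}
\item $b,\sigma,f,g,g^\pm$ are $K'$-Lipschitz in $x$;
\item $\|b\|$, $\|\sigma\|$, $|f(\cdot,x_0,0)|$, $|g(x_0)|$ and $|g^\pm(x_0)|$ are bounded by $B$;
\item $g^+-g^-\ge\delta$ in every component.
\end{enumerate}
\end{assum}

\begin{rem}\label{rem:dc}
If each component $f_i^k=a^k-c^k$ is a difference of Lipschitz convex functions, then \eqref{eq:dc} holds with $\Phi_i=\sum_k(a^k+c^k)$. Conversely, \eqref{eq:dc} gives such a decomposition, namely $2f_i^k=(\Phi_i+f_i^k)-(\Phi_i-f_i^k)$. Lemma~\ref{lem:key} and Theorem~\ref{thm:main} use only Assumption~\ref{as:dc}, and hold for path-dependent data in any filtration with trivial $\cF_0$. The separation condition is no restriction when $\cT^-$ or $\cT^+$ is empty.
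\end{rem}

The main tool is a deterministic inequality. Fix $\omega$, and regard $\xi$ and the increments $m_i=\Delta M_i$ as free inputs of \eqref{eq:Y}. Take a base input $(\xi',m')$ with output $(Y',\tilde Y')$, and vectors $s_i$ with $|s_i|_\infty\le1$. Starting from $p_0=s_0$, define forward in time
\begin{equation}\label{eq:adj}
q_i^k=\begin{cases}-w_i,&\tilde Y_i'^k<L_i^k,\\ w_i,&\tilde Y_i'^k>H_i^k,\\ p_i^k,&\text{otherwise},\end{cases}
\qquad p_{i+1}=q_i+hr_i+\mu_{i+1}s_{i+1},
\end{equation}
where $r_i$ is the subgradient of least Euclidean norm of $q_i\cdot f_i+w_i\Phi_i$ at $Y'_{i+1}$. This is a measurable selection.

\begin{lem}\label{lem:key}
Under Assumption~\ref{as:dc}, the recursion \eqref{eq:adj} is well defined, and
\begin{equation}\label{eq:pq}
|p_i|_\infty\le w_i,\qquad |q_i|_\infty\le w_i,\qquad |p_{i+1}-q_i|_\infty\le w_{i+1}-w_i .
\end{equation}
For every input $(\xi,m)$,
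\begin{equation}\label{eq:key}
\Psi(\xi,m)-\Psi(\xi',m')+\sum_i\mu_is_i\cdot(Y_i-Y_i')\ \ge\ p_n\cdot(\xi-\xi')-\sum_iq_i\cdot(m_i-m_i').
\end{equation}
\end{lem}

\begin{proof}
Suppose $|p_i|_\infty\le w_i$. Then $|q_i|_\infty\le w_i$, so $q_i\cdot f_i+w_i\Phi_i$ is convex by \eqref{eq:dc}. It is $2Kw_i$-Lipschitz, so $|r_i|_\infty\le2Kw_i$. This proves \eqref{eq:pq} by induction.

Put $D_i=Y_i-Y_i'$. The function $c\mapsto p_i\cdot\Pi_i(c)+w_i|\Pi_i(c)-c|$ is a sum of continuous functions of one coordinate. The $k$th has slope $-w_i$ below $L^k_i$, slope $p_i^k$ between the barriers and slope $w_i$ above $H^k_i$. Hence the function is convex, and $q_i$ is a subgradient at $\tilde Y_i'$. Therefore
\[
p_i\cdot D_i+w_i\big(|Y_i-\tilde Y_i|-|Y_i'-\tilde Y_i'|\big)\ge
q_i\cdot\big(D_{i+1}+hf_i(Y_{i+1})-hf_i(Y'_{i+1})-(m_i-m_i')\big).
\]
By the choice of $r_i$,
\[
q_i\cdot\big(f_i(Y_{i+1})-f_i(Y'_{i+1})\big)+w_i\big(\Phi_i(Y_{i+1})-\Phi_i(Y'_{i+1})\big)\ge r_i\cdot D_{i+1}.
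\]
Let $\gamma_i$ be the $i$th term of $\Psi(\xi,m)-\Psi(\xi',m')$. Adding $h$ times the second inequality to the first gives
\[
\gamma_i+\mu_{i+1}s_{i+1}\cdot D_{i+1}\ge p_{i+1}\cdot D_{i+1}-p_i\cdot D_i-q_i\cdot(m_i-m_i').
\]
Sum over $i$, and use $p_0=\mu_0s_0$, $\mu_n=0$ and $D_n=\xi-\xi'$.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:dc} hold.
\begin{enumerate}
\item On every path, $\ell$ is jointly convex in $(\xi,v,M)$. It is $w_n$-Lipschitz in each of $\xi$, $v_i$ and $\Delta M_i$. In particular, $\cL$ is convex.
\item For every integrable adapted $v$ and every martingale $M$,
\begin{equation}\label{eq:main}
\cE(v,M)\ \ge\ \sum_i\mu_i\Big(\E|Y_i-v_i|+\E\big|\E_iY_i-V_i\big|\Big)\ \ge\ \sum_i\mu_i\,\E|v_i-V_i| .
\end{equation}
Thus $(V,M^*)$ minimizes $\cL$, and $|v_0-V_0|\le\cL(v,M)-\min\cL$.
\end{enumerate}
\end{thm}

\begin{proof}
Take any base point $(\xi',v',m')$, and choose $s_i=\sgn(Y_i'-v_i')$ componentwise. Then
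\[
|Y_i-v_i|\ge|Y_i'-v_i'|+s_i\cdot(Y_i-Y_i')-s_i\cdot(v_i-v_i').
\]
Together with \eqref{eq:key}, this yields
\begin{equation}\label{eq:subgrad}
\ell(\xi,v,m)\ge\ell(\xi',v',m')+p_n\cdot(\xi-\xi')-\sum_i\mu_is_i\cdot(v_i-v_i')-\sum_iq_i\cdot(m_i-m_i').
\end{equation}
So $\ell$ has a supporting affine function at every point, with slopes bounded by $w_n$. This proves the first statement.

For the second, take $M^*$ as the base point, so that $(Y',\tilde Y')=(V,\tilde V)$, and choose $s_i=-\sgn(\E_iY_i-V_i)$. All quantities that enter \eqref{eq:adj} are now adapted. By induction, $p_i$ and $q_i$ are $\cF_{t_i}$-measurable. Since $q_i$ is bounded, the right side of \eqref{eq:key} has mean zero. Hence
\[
\E\,\Psi(M)-\E\,\Psi(M^*)\ge-\sum_i\mu_i\E\big[s_i\cdot(Y_i-V_i)\big]=\sum_i\mu_i\E|\E_iY_i-V_i| .
\]
As $\cL(V,M^*)=\E\Psi(M^*)$, the first inequality in \eqref{eq:main} follows. The second follows from $\E|\E_iY_i-v_i|\le\E|Y_i-v_i|$.
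\end{proof}

\begin{rem}
By \eqref{eq:main}, every minimizer has $Y_0=V_0$ almost surely. It is therefore a global minimizer of the variance loss, and it has the correct price.
\end{rem}

Under Assumption~\ref{as:markov}, $C$ denotes a constant that depends only on $T,K,K',B,\delta,d_2$ and on the bound $R$ where one appears. The constants $C_p$ may also depend on $p$. They do not depend on $n$ or on the exercise dates, and $d,d_1$ enter only through the listed constants.

\begin{lem}\label{lem:reg}
Let Assumptions~\ref{as:dc} and~\ref{as:markov} hold.
\begin{enumerate}
\item We have $V_i=u_i(X_i)$ for $C$-Lipschitz functions $u_i$, and $\|Z_i^*\|\le C$.
\item Let $M=M^*$, or let $M=M^Z$ with $Z$ adapted and $\|Z_i\|\le R$. For $2\le p<\infty$ and $i<j$, the $L^p$ norms of $M_j-M_i$ and $X_j-X_i$ are at most $C_p\sqrt{t_j-t_i}$. The $L^p$ norms of
\[
\max_i|Y_i|,\qquad \sum_i\big(|Y_i-\tilde Y_i|+h|f_i(Y_{i+1})|\big),\qquad Q=|q_{n-1}|+\sum_{i=1}^{n-1}|q_i-q_{i-1}|
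\]
are at most $C_p$. Here $q$ is given by \eqref{eq:adj} with base point $M$ and any $s$.
\end{enumerate}
\end{lem}

\begin{proof}
One Euler step is $(1+Ch)$-Lipschitz from its starting point into $L^2$. Let $\lambda_i$ be the largest Lipschitz constant of a component of $u_i$. Then \eqref{eq:V} gives $\lambda_i\le\max\{K',(1+Ch)\lambda_{i+1}+Ch\}$, so $\lambda_i\le C$. Given $\cF_{t_i}$, the increment $\Delta M_i^*$ is thus a centered $C$-Lipschitz function of $X_{i+1}$. Hence $\E_i\|\Delta M_i^*\|^p\le C_ph^{p/2}$, which also bounds $Z_i^*$.

Burkholder's inequality now gives the increment bounds. Apply Kolmogorov's continuity criterion to the piecewise linear interpolations. It gives a variable $G\ge1$ with $\|G\|_{L^p}\le C_p$ for all $p$, such that
\[
|M_j-M_i|+\|X_j-X_i\|\le G\,(t_j-t_i)^{1/3}\qquad(i<j).
\]
Each component of $Y_i$ equals either that of $\tilde Y_i$ or a finite barrier, so
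\[
|Y_i-M_i|_\infty\le\max\big\{CG,\ (1+Ch)|Y_{i+1}-M_{i+1}|_\infty+CGh\big\}.
\]
Consequently $|Y_i|+|f_i(Y_{i+1})|\le CG$ for all $i$.

Fix a component $k$. Call $i$ a lower contact if $\tilde Y_i^k<L_i^k$, and an upper contact if $\tilde Y_i^k>H_i^k$. Suppose that $i<j$ are consecutive contacts, with $i$ lower and $j$ upper. Then
\[
g^{-,k}(X_i)>\tilde Y_i^k=g^{+,k}(X_j)+h\sum_{l=i}^{j-1}f_l^k(Y_{l+1})-(M_j^k-M_i^k).
\]
The separation of the barriers gives $\delta\le CG(t_j-t_i)^{1/3}$, and the same holds in the opposite order. So the contacts form at most $CG^3$ runs of a single kind.

Within a run from $i$ to $j$, the reflections $Y_l^k-\tilde Y_l^k$ have one sign. By \eqref{eq:Y} their sum is
\[
Y_i^k-Y_{j+1}^k-h\sum_{l=i}^jf_l^k(Y_{l+1})+M_{j+1}^k-M_i^k,
\]
which is at most $CG$ in absolute value. The total reflection is therefore at most $CG^4$.

Finally, $\sum_i|p_{i+1}^k-q_i^k|\le w_n$ by \eqref{eq:pq}, and $q_j^k=p_j^k$ unless $j$ is a contact. If the preceding contact $i$ has the same kind as $j$, then \eqref{eq:pq} gives $|q_j^k-p_j^k|\le2(w_j-w_i)$. These terms sum to at most $2w_n$. The first contact of each run contributes at most $2w_n$. Hence $Q\le CG^3$.
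\end{proof}

We shall use the following interpolation twice. Cut the grid into blocks of duration at most $S$. Suppose that orthogonal random vectors $\zeta_j$ are attached to the blocks, that $\|\zeta_j\|_{L^6}$ is at most $C$ times the square root of the duration of block $j$, and that $\sum_j\E\|\zeta_j\|\le C$. H\"older's inequality gives
\begin{equation}\label{eq:interp}
\E\Big\|\sum_j\zeta_j\Big\|^2=\sum_j\E\|\zeta_j\|^2\le\Big(\sum_j\E\|\zeta_j\|\Big)^{4/5}\Big(\sum_j\E\|\zeta_j\|^6\Big)^{1/5}\le CS^{2/5}.
\end{equation}
For a square-integrable $\zeta$, let $\varrho(\zeta)$ be its $L^2$ distance to the variables $c+\sum_iZ_i\Delta W_i$ with $c$ constant and $Z$ adapted and square-integrable. By orthogonal projection,
\begin{equation}\label{eq:pyth}
\E\|M_n^Z-M_n^*\|^2=h\sum_i\E\|Z_i-Z_i^*\|^2+\varrho(M_n^*)^2 .
\end{equation}

The next theorem controls the hedge on the whole time interval, including the exercise regions.

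\begin{thm}\label{thm:Z}
Let Assumptions~\ref{as:dc} and~\ref{as:markov} hold, let $\kappa=1$, and let $Z$ be adapted with $\|Z_i\|\le R$. Then
\[
h\sum_i\E\|Z_i-Z_i^*\|^2\le C\big(h+\cE(v,M^Z)\big)^{2/5}.
\]
\end{thm}

\begin{proof}
Put $D=Y-V$ and $\hat M=M^Z-M^*$. By \eqref{eq:main}, $h\sum_{0<i<n}\E|D_i|\le2\cE$. Let $l=\max\{1,\lceil\cE/h\rceil\}$. For some residue class modulo $l$, the sum of $\E|D_i|$ over the indices $0<i<n$ in that class is at most $2$. Cut the grid at these indices. The blocks have duration at most $lh\le h+\cE$. On a block from $a$ to $a'$,
\[
\hat M_{a'}-\hat M_a=D_{a'}-D_a+\sum_{a\le i<a'}\Big(hf_i(Y_{i+1})-hf_i(V_{i+1})+(Y_i-\tilde Y_i)-(V_i-\tilde V_i)\Big).
\]
We have $D_n=0$, and Lemma~\ref{lem:reg} applies to both $M^Z$ and $M^*$. So the $L^1$ norms of these block increments sum to at most $C$. Now use \eqref{eq:interp} and \eqref{eq:pyth}.
\end{proof}

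We next show that the excess loss is small when the networks approximate the solution. The Lipschitz bound of Theorem~\ref{thm:main} alone would lose a factor $\sqrt n$. The bound on $Q$ avoids this loss.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:dc} and~\ref{as:markov} hold, and let $Z$ be adapted with $\|Z_i\|\le R$. Then
\[
\cE(v,M^Z)\le\sum_i\mu_i\E|v_i-V_i|+C\Big(h\sum_i\E\|Z_i-Z_i^*\|^2\Big)^{1/2}+C\varepsilon_h,
\]
where $\varepsilon_h=\min\{\sqrt{(N+1)h},\,h^{1/7}\}$.
\end{thm}

\begin{proof}
Use \eqref{eq:subgrad} with base point $(v,M^Z)$, evaluate it at $(V,M^*)$, and sum by parts:
\[
\ell(v,M^Z)-\ell(V,M^*)\le\sum_i\mu_i|v_i-V_i|+Q\max_{i\le n}|M_i^Z-M_i^*| .
\]
By Lemma~\ref{lem:reg}, the Cauchy--Schwarz and Doob inequalities, and \eqref{eq:pyth}, it remains to prove $\varrho(M_n^*)\le C\varepsilon_h$.

We first show that
\begin{equation}\label{eq:euro}
\varrho(\psi(X_j))\le C\sqrt h\quad\text{for every $C$-Lipschitz real function $\psi$ and every $j$}.
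\end{equation}
This is a discrete form of Zhang's regularity estimate \cite{Zhang}. Since $\varrho$ is continuous on $L^2$, we may mollify and assume that $\psi,b,\sigma$ are smooth in $x$. Write $\E_i\psi(X_j)=\psi_i(X_i)$, and put
\[
P_i=\nabla\psi_i(X_i),\qquad a_i^2=\E_i\|P_{i+1}-\E_iP_{i+1}\|^2 .
\]
As in Lemma~\ref{lem:reg}, $\|P_i\|\le C$. The Gaussian Poincar\'e inequality gives
\[
\E_i\big|\psi_{i+1}(X_{i+1})-\psi_i(X_i)-(\E_iP_{i+1})\cdot\sigma(t_i,X_i)\Delta W_i\big|^2\le B^2ha_i^2 .
\]
Differentiating one Euler step in a unit direction $e$ gives
\[
P_i\cdot e=\E_i\big[P_{i+1}\cdot(e+h\,\partial_eb+\partial_e\sigma\,\Delta W_i)\big].
\]
Because $\Delta W_i$ is centered, it follows that $\|P_i-\E_iP_{i+1}\|\le C(h+\sqrt h\,a_i)$. Hence
\[
\|P_i\|^2\le\|\E_iP_{i+1}\|^2+Ch+\tfrac12a_i^2=\E_i\|P_{i+1}\|^2+Ch-\tfrac12a_i^2 .
\]
Summing gives $\sum_{i<j}\E a_i^2\le C$, and \eqref{eq:euro} follows.

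The projection that defines $\varrho$ acts separately on each martingale difference. Thus $\varrho(\zeta-\E_a\zeta)\le\varrho(\zeta)$, and $\varrho^2$ is additive over martingale increments on disjoint blocks. On a block from $a$ to $a'$,
\begin{equation}\label{eq:block}
M^*_{a'}-M^*_a=(I-\E_a)\Big[V_{a'}+\sum_{a\le i<a'}\big(hf_i(V_{i+1})+V_i-\tilde V_i\big)\Big].
\end{equation}

First cut the grid at the exercise dates. The only reflection in a block is then $\cF_{t_a}$-measurable and drops out of \eqref{eq:block}. Each $f_i(V_{i+1})$ is within $C\sqrt h$ in $L^2$ of a $C$-Lipschitz function of $X_{i+1}$. By \eqref{eq:euro}, each block contributes at most $Ch$ to $\varrho(M_n^*)^2$. So $\varrho(M_n^*)^2\le C(N+1)h$.

Next cut the grid into blocks of duration $S=h\lceil h^{-2/7}\rceil$, the last one possibly shorter. To each block attach
\[
\zeta=M^*_{a'}-M^*_a-(V_{a'}-\E_aV_{a'}).
\]
By \eqref{eq:block} and Lemma~\ref{lem:reg}, these vectors satisfy the hypotheses of \eqref{eq:interp}. Applying \eqref{eq:euro} to each $V_{a'}$, we obtain
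\[
\varrho(M_n^*)^2\le CS^{2/5}+Ch(1+T/S)\le Ch^{2/7}.\qedhere
\]
\end{proof}

We now turn to training. Fix the hidden layers of the networks, so that
\begin{equation}\label{eq:features}
Z_i^\theta=\sum_j\theta_j\phi_i^j(X_i),\qquad v_i^\theta=\sum_j\theta_j\chi_i^j(X_i),\qquad
\sum_j\big(\|\phi_i^j(x)\|^2+\|\chi_i^j(x)\|^2\big)\le1 .
\end{equation}
The number of features is finite and arbitrary. Let $\Theta=\{\|\theta\|\le R\}$, and write $\cE(\theta)$ for the excess loss. By \eqref{eq:subgrad}, one simulated path gives a subgradient $\Gamma$ of $\ell$ in $\theta$, with components
\[
\Gamma_j=-\sum_i\mu_is_i\cdot\chi_i^j(X_i)-\sum_iq_i\cdot\phi_i^j(X_i)\Delta W_i .
\]
Start from any $\theta^1\in\Theta$. Let $\theta^{l+1}$ be the projection of $\theta^l-J^{-1/2}\Gamma^l$ onto $\Theta$, where $\Gamma^l$ is computed at $\theta^l$ on a fresh path. Let $\bar\theta$ be the average of $\theta^1,\dots,\theta^J$, and let $(\bar v,\bar Z)$ be the corresponding networks.

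\begin{thm}\label{thm:sgd}
Under Assumptions~\ref{as:dc} and~\ref{as:markov} and \eqref{eq:features},
\[
\E\,\cE(\bar\theta)\le\epsilon:=\inf_\Theta\cE+CJ^{-1/2}.
\]
Consequently $\sum_i\mu_i\E|\bar v_i-V_i|\le\epsilon$. If $\kappa=1$, then also $h\sum_i\E\|\bar Z_i-Z_i^*\|^2\le C(h+\epsilon)^{2/5}$. The expectations include the training paths, and $C$ does not depend on the number of features.
\end{thm}

\begin{proof}
On $\Theta$ we have $\|Z_i^\theta\|\le R$. Let $\mathbf M_i$ be the matrix with columns $\sum_{l<i}\phi_l^j(X_l)\Delta W_l$. By \eqref{eq:features} and Burkholder's inequality in Hilbert space, $\E\max_i\|\mathbf M_i\|^4\le C$. Summation by parts gives $\|\Gamma\|\le C+Q\max_i\|\mathbf M_i\|$. So $\E\|\Gamma\|^2\le C$ on $\Theta$, by Lemma~\ref{lem:reg}.

The rest is the usual argument for convex stochastic approximation \cite{NJLS}. For $\theta\in\Theta$, the subgradient inequality gives
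\[
\E\|\theta^{l+1}-\theta\|^2\le\E\|\theta^l-\theta\|^2-2J^{-1/2}\,\E\big[\cE(\theta^l)-\cE(\theta)\big]+CJ^{-1}.
\]
Sum over $l$ and use the convexity of $\cE$. The error bounds follow from Theorems~\ref{thm:main} and~\ref{thm:Z} and Jensen's inequality.
\end{proof}

\begin{rem}
Theorem~\ref{thm:upper}, applied to $(V,Z^*)$, gives an excess of at most $C\varepsilon_h$ with $C$ independent of $\Theta$. For fixed $h$ the loss is continuous in $L^1$. So $\limsup\inf_\Theta\cE\le C\varepsilon_h$ along any sequence of network classes that approximate $(V,Z^*)$ in $L^1$. We have not optimized the exponents $2/5$ and $1/7$.
\end{rem}

It remains to explain the restrictions on the driver. Let $d=d_2=1$, with no barriers. A \emph{sharp loss with modulus} $\Lambda\in L^2$ is a measurable function $\ell(\omega;\xi,y,m_0,\dots,m_{n-1})$ with two properties. First, it is integrable at the origin and $\Lambda(\omega)$-Lipschitz in each real argument. Second,
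\begin{equation}\label{eq:sharp}
\E\,\ell(\xi,y,\Delta M)\ge\E\,\ell(\xi,V_0,\Delta M^*)+|y-V_0|
\end{equation}
for all $y$ and all square-integrable terminal values $\xi$ and martingales $M$. By Theorem~\ref{thm:main}, the loss \eqref{eq:loss} with $\kappa=0$ is convex and sharp with modulus $e^{2KT}$.

\begin{thm}\label{thm:converse}
Let $f:\R\to\R$ be $K$-Lipschitz.
\begin{enumerate}
\item Consider \eqref{eq:V} with driver $f(y)$, $n=2$ and $Kh<1$. If there is a sharp loss that is convex in $(y,m)$, then $f$ is a difference of two Lipschitz convex functions.
\item Consider the driver $f(z)$, that is, $V_i=\E_iV_{i+1}+hf(Z_i^*)$ with $\Delta M_i^*=V_{i+1}-\E_iV_{i+1}$. If $f$ is not affine, then every sharp loss has $\E\Lambda\ge(1+c\sqrt h)^n$, where $c>0$ depends only on $f$.
\end{enumerate}
\end{thm}

\begin{proof}
1. The map $F(y)=y+hf(y)$ is a homeomorphism of $\R$. Fix $c_0<\dots<c_r$ and a large $\rho$. Choose increasing events $A_j$, determined by $\Delta W_1$, such that $\zeta_j=\rho(2\mathbf 1_{A_j}-1)$ has mean $c_j$. For the terminal value $\xi_j=F^{-1}(\zeta_j)$ we have $V_0=F(c_j)$ and $\Delta M^*=(0,\zeta_j-c_j)$. Put
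\[
G_j(y,c)=\E\,\ell(\xi_j,y,0,\zeta_j-c),\qquad x_j=(F(c_j),c_j).
\]
The function $G_j$ is finite and convex. By \eqref{eq:sharp}, every $p_j\in[-1,1]$ is a subgradient of $G_j(\cdot,c_j)$ at $F(c_j)$. It extends to a subgradient $(p_j,\lambda_j)$ of $G_j$ at $x_j$, and $|\lambda_j|\le\E\Lambda$.

Let $\beta_j$ be the slope of the chord of $F$ over $[c_j,c_{j+1}]$. Then
\[
\frac{G_j(x_{j+1})-G_j(x_j)}{c_{j+1}-c_j}\ge p_j\beta_j+\lambda_j,\qquad
\frac{G_{j+1}(x_{j+1})-G_{j+1}(x_j)}{c_{j+1}-c_j}\le p_{j+1}\beta_j+\lambda_{j+1}.
\]
The two left sides differ by at most $6\,\E[\Lambda\mathbf 1_{A_{j+1}\setminus A_j}]$, which tends to zero as $\rho\to\infty$. Subtracting, summing and letting $\rho\to\infty$ gives
\[
\sum_{j<r}(p_j-p_{j+1})\beta_j\le2\,\E\Lambda .
\]
Choose $p_0=p_r=0$, and $p_j=\sgn(\beta_j-\beta_{j-1})$ otherwise. Then $\sum_j|\beta_j-\beta_{j-1}|\le2\E\Lambda$ for every partition. So the distributional derivative $F''$ is a finite measure, and its Jordan decomposition proves the claim.

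2. Apply \eqref{eq:sharp} for $\xi$ at the solution for $\xi'$, then exchange the roles and add. This gives
\begin{equation}\label{eq:L1}
|V_0(\xi)-V_0(\xi')|\le\E\big[\Lambda|\xi-\xi'|\big].
\end{equation}
Choose points $z^1,z^2$ at which $f$ is differentiable, with different derivatives $\beta^1,\beta^2$. For a deterministic sequence $z_i\in\{z^1,z^2\}$, the terminal value $\xi=\sum_iz_i\Delta W_i$ has $Z_i^*=z_i$. Perturb $\xi$ in a bounded direction $\zeta$. By backward induction, the difference quotients of $V_i$ converge in $L^2$, and their limits satisfy
\[
\dot V_n=\zeta,\qquad \dot V_i=\E_i\big[\dot V_{i+1}(1+f'(z_i)\Delta W_i)\big].
\]
As $\zeta$ is arbitrary, \eqref{eq:L1} implies $\Lambda\ge\prod_i|1+f'(z_i)\Delta W_i|$ almost surely. Take the maximum over the $2^n$ sequences. By independence,
\[
\E\Lambda\ge\Big(\E\max_{k=1,2}|1+\beta^k\Delta W_0|\Big)^n\ge\Big(1+\tfrac12|\beta^1-\beta^2|\,\E|\Delta W_0|\Big)^n.\qedhere
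\]
\end{proof}

\section{Relations to Derivative Pricing}\label{sec:games}

Let $d_2=1$, and let all payoffs be discounted, so that $f=0$. We take $\Phi=0$, $K=0$ and $\kappa=0$, so that $w_i=1$. In a game option, the holder exercises at a stopping time $\tau$ and the issuer cancels at a stopping time $\nu$. Each acts at an allowed date or waits until maturity. The holder receives
\[
\cR(\tau,\nu)=L_\tau\mathbf 1_{\{\tau\le\nu,\ \tau<n\}}+H_\nu\mathbf 1_{\{\nu<\tau\}}+\xi\mathbf 1_{\{\tau=\nu=n\}}.
\]
The price is the value of this Dynkin game, $\sup_\tau\inf_\nu\E\cR(\tau,\nu)=\inf_\nu\sup_\tau\E\cR(\tau,\nu)$. It equals $V_0$ in \eqref{eq:V}; see \cite{Kifer}.

\begin{cor}\label{cor:game}
In this setting, with integrable payoffs and $L_i\le H_i$,
\begin{equation}\label{eq:transfer}
\ell(y,M)=\min\Big\{|x_0-y|+\sum_i|x_{i+1}-x_i-\Delta M_i|\ :\ L_i\le x_i\le H_i\ (i<n),\ x_n=\xi\Big\}
\end{equation}
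on every path. Moreover, for every $y$,
\[
\min_M\E\,\ell(y,M)=\E\sum_i|V_i-\tilde V_i|+|y-V_0| .
\]
\end{cor}

\begin{proof}
For $x_i\in[L_i,H_i]$ we have
\[
|x_i-Y_i|+|Y_i-\tilde Y_i|=|x_i-\tilde Y_i|\le|x_{i+1}-x_i-\Delta M_i|+|x_{i+1}-Y_{i+1}| .
\]
Summing over $i$ shows that $\ell$ is at most the right side of \eqref{eq:transfer}, and $x=Y$ gives equality. The second formula follows from Theorem~\ref{thm:main}, with equality at $M=M^*$.
\end{proof}

Thus the price of a game option is the initial capital that minimizes the expected total cash transfer needed to keep a hedge between the two payoffs. The transfers may be chosen with knowledge of the whole path. If the issuer cannot cancel, all reflections are nonnegative. With $L_n=\xi$, we then get $\E\Psi=\E\max_{i\le n}(L_i-M_i)-\E\xi$. Up to a constant, this is the objective of \cite{HK,Rogers}.

The duality also holds in continuous time. Let $L<H$ be continuous adapted processes on $[0,T]$. Suppose that the doubly reflected equation has a continuous square-integrable solution:
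\[
V=V_0+M^*-A^++A^-,\qquad L\le V\le H,\qquad V_T=\xi .
\]
Here $M^*$ is a martingale, and $A^+$ and $A^-$ start at zero and increase only on $\{V=L\}$ and $\{V=H\}$ respectively. Then $V_0$ is the value of the game. See \cite{CK}, which also gives conditions for existence.

\begin{thm}\label{thm:cont}
In this setting, let $y\in\R$ and let $M$ be a square-integrable martingale. Let $U$ be a measurable c\`adl\`ag process of finite variation, not necessarily adapted, such that $L\le y+M+U\le H$ and $y+M_T+U_T=\xi$. Then
\[
\E\Big[|U_0|+\int_{(0,T]}|\mathrm dU_t|\Big]\ge\E\big[A_T^++A_T^-\big]+|y-V_0| .
\]
Equality holds for $M=M^*$ and $U=V_0-y-A^++A^-$.
\end{thm}

\begin{proof}
By symmetry assume $y\le V_0$. Put $\hat M=M-M^*$ and $D=y+M+U-V$, so that $|U_0|\ge D_0+|y-V_0|$. Let $\tau_0=0$. Let $\tau_1\le\tau_2\le\cdots$ be the successive times at which $V$ hits $L$, then $H$, then $L$, and so on, capped at $T$. By continuity and $L<H$, they reach $T$ after finitely many steps.

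On $[\tau_j,\tau_{j+1}]$, $A^+$ is constant if $j$ is even and $A^-$ is constant if $j$ is odd. Writing $\Delta_j$ for the increment over this interval, we get
\[
(-1)^j\Delta_jU=(-1)^j\Delta_jD+\Delta_j(A^++A^-)-(-1)^j\Delta_j\hat M .
\]
Now $D\ge0$ when $V=L$, $D\le0$ when $V=H$, and $D_T=0$. Hence $\sum_j(-1)^j\Delta_jD\ge-D_0$. The sum $\sum_j(-1)^j\Delta_j\hat M$ is a stochastic integral with a bounded predictable integrand, so it has mean zero. Summing over $j$ and taking expectations proves the inequality. The stated pair is admissible and costs at most the right side, which gives equality.
\end{proof}

We return to discrete time. The first term of the loss gives a computable error bound, together with strategies for both players. The proof adapts the threshold argument of \cite{SZH}. Let $\Xi$ be the largest of $|\xi-y-M_n|$ and the finite values among $|L_i-y-M_i|$ and $|H_i-y-M_i|$. Suppose that $\Xi\in L^2$, and set
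\[
\eta=\big(\E\Xi^2\cdot\E|Y_0-y|\big)^{1/3}.
\]
By \eqref{eq:main}, $\eta^3\le\E\Xi^2\cdot\cE(y,M)$.

\begin{prop}\label{prop:cert}
Let $\hat\tau$ be the first $i<n$ with $y+M_i\le L_i+\eta$, and let $\hat\nu$ be the first $i<n$ with $y+M_i\ge H_i-\eta$. Either equals $n$ if there is no such index. Then
\[
y-2\eta\le\inf_\nu\E\cR(\hat\tau,\nu)\le V_0\le\sup_\tau\E\cR(\tau,\hat\nu)\le y+2\eta .
\]
\end{prop}

\begin{proof}
On $\{Y_0\le y+\eta\}$ we claim that $Y_i-M_i\le y+\eta$ for all $i\le\hat\nu$. If this holds at some $i<\hat\nu$, then $Y_i<H_i$. So $\tilde Y_i\le Y_i$, and $Y_{i+1}-M_{i+1}=\tilde Y_i-M_i\le y+\eta$, which proves the claim.

Since $L_i\le Y_i$, the claim and the definition of $\hat\nu$ give $\cR(\tau,\hat\nu)-M_{\tau\wedge\hat\nu}\le y+\eta$ on this event, for every $\tau$. By optional sampling and the Cauchy--Schwarz and Markov inequalities,
\[
\E\cR(\tau,\hat\nu)\le y+\eta+\E\big[\Xi\,\mathbf 1_{\{Y_0>y+\eta\}}\big]\le y+2\eta .
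\]
The lower bound is symmetric, and the middle inequalities hold because $V_0$ is the value of the game.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are analytic; we report no numerical experiments.

\subsection{A game on which the variance loss stalls}
Take one step driven by a fair sign $e=\pm1$, with $\xi=0$, $L_0=-1$, $H_0=3$ and $\Delta M_0=ze$. The value is $V_0=0$. For $|z|>3$, $Y_0$ equals $-1$ or $3$ with equal probability. The variance is constant on this open set, so gradient descent started there never moves. It reports the wrong price $\E Y_0=1$. In contrast, for $y\in[-1,3]$ and all $z$,
\[
\cL(y,z)=\E|y+ze|=\max\{|y|,|z|\}.
\]
The reflection term retains the information that the projection discards.

\subsection{Nonconvex drivers}
For discounting, $f(y)=-ry$, one can take $\Phi=0$. For a scalar driver whose derivative has bounded variation, one can take
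\[
\Phi(y)=\tfrac12\int\big(|y-a|-|a|\big)\,|f''|(\mathrm da).
\]
This covers the Allen--Cahn driver $y-y^3$, extended by zero outside $[-1,1]$.

For a $C^2$ system with compactly supported driver, $\Phi(y)=c\sqrt{1+\|y\|^2}$ works for large $c$, since its Hessian is at least $c(1+\|y\|^2)^{-3/2}I$. No sign condition on the coupling is needed.

Finally, Remark~\ref{rem:dc} covers every driver built from finitely many affine functions by maxima and minima. Such drivers describe turn-based zero-sum games with finitely many modes, in which the players choose among finitely many transition rates and $X$ is uncontrolled.

\section{Conclusion}\label{sec:conclusion}

When the driver is independent of $Z$ and is a difference of Lipschitz convex functions of $Y$, the recursion of the backward deep BSDE method admits a convex loss whose excess bounds the error. This gives a martingale dual for stopping games and for nonconvex systems of BSDEs. Under Assumption~\ref{as:markov}, it also gives a convergence theorem that includes the training of the output layer and is uniform in the exercise dates. We have not analyzed the training of hidden layers. For drivers that are nonlinear in $Z$, Theorem~\ref{thm:converse} excludes a uniformly Lipschitz loss with our linear error bound, but it does not exclude convex losses with weaker bounds.

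\end{document}
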